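# A hybrid conjugate gradient method can be slower than each of the methods it combines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex combination of the Dai–Yuan, conjugate-descent and Hestenes–Stiefel methods proposed by Hallal, Belloufi and Sellami, with exact line search, a fixed weight $\theta\in(0,1)$ and no restarts. On a $C^2$ strongly convex function of two variables whose Hessian at the minimizer has condition number $\kappa>1$, every infinite run is either superlinear or linear with an explicit factor $q(\theta,\kappa)$. The factor $q$ occurs even for ordinary starts arbitrarily near the minimizer. If the Hessian is Lipschitz, all three constituent methods are faster from such starts. In each dimension $n\ge3$ we construct nearly quadratic functions on which the hybrid is also slower than all three, from an open set of points. Finally, on convex quadratics with $n\ge4$, consecutive directions become conjugate at rate $O(\theta^k)$ for almost every initial point and direction. For $n=2$ and $\kappa>1$ this almost never happens.

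**Mathematics Subject Classification.** 65K05, 90C30, 37N40.

**Keywords.** Hybrid conjugate gradient method, convex combination, rate of convergence, conjugacy condition.

## 1. Introduction

For the unconstrained minimization of a smooth function $f:\mathbb R^n\to\mathbb R$, a conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1}$$
where $g_k=\nabla f(x_k)$. Put $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$. The Dai–Yuan, conjugate-descent and Hestenes–Stiefel parameters (see [7]) are
$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-d_k^Tg_k},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$
Following Andrei [1], Hallal, Belloufi and Sellami [8] combine them as
$$\beta_k=\lambda_k\beta_k^{DY}+\theta\beta_k^{CD}+(1-\lambda_k-\theta)\beta_k^{HS}. \tag{2}$$
They take $\theta=1/4$ in their experiments. The weight $\lambda_k$ is computed from the Dai–Liao conjugacy condition [4] and then truncated.

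Descent inequalities are linear in $\beta_k$, so they pass to convex combinations. We ask whether speed does too: *is the hybrid at least as fast as its slowest constituent?* We will see that, with exact line search, the truncation prevents the conjugacy condition from being enforced. So we also ask whether conjugacy returns by itself.

The closest earlier results concern the pure methods. Crowder and Wolfe [3] and Powell [10] showed that a wrong first direction on a quadratic leads to linear convergence unless the method terminates. Powell [11] used a planar example to explain the slowness of the Fletcher–Reeves method. Das Gupta et al. [6] gave worst-case bounds for the Fletcher–Reeves and Polak–Ribière–Polyak methods. Formulas between these two appear in [5, 13], where the subjects are descent and global convergence. We know of no earlier determination of their asymptotic rate.

Throughout, line searches are exact and the Powell restart used in [8] is switched off, in order to isolate the effect of (2). Section 2 simplifies the method. Section 3 shows that the convex combination acts as a dissipation. Section 4 answers the first question negatively in every dimension $n\ge2$. It answers the second for almost every start on convex quadratics, except when $n=3$ and the eigenvalues are distinct. Section 5 gives examples.

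## 2. The hybrid method with exact line search

We use the following assumptions.

**H1.** $f$ is $C^2$ and strongly convex, with minimizer $x^*$.

**H2.** $\nabla^2f$ is Lipschitz continuous near $x^*$.

Assumption H1 is always in force. Let $A=\nabla^2f(x^*)$ have extreme eigenvalues $\ell\le L$, and put $\kappa=L/\ell$ and $\mu=1-\theta$.

A *start* is a pair $(x_0,d_0)$ with $g_0^Td_0=-\|g_0\|^2\neq0$. It is *standard* if $d_0=-g_0$. Nonstandard starts describe a run that enters a region where $f$ is quadratic.

**Lemma 2.1.** *With exact line search and $0\le\theta\le1$, the rule of [8] gives $\lambda_k=0$, and*
$$\beta_k=\frac{\|g_{k+1}\|^2-\mu\,g_{k+1}^Tg_k}{\|g_k\|^2},\qquad d_{k+1}^Ty_k=\theta\,g_{k+1}^Tg_k. \tag{3}$$

*Proof.* Since $g_{k+1}^Td_k=0$, we have $d_k^Ty_k=-d_k^Tg_k=\|g_k\|^2$ for all $k$. If $g_{k+1}^Tg_k=0$, the rule sets $\lambda_k=0$. Otherwise formula (21) of [8] gives, for any Dai–Liao parameter $t$,
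$$\frac{\theta\,(g_{k+1}^Ty_k-\|g_{k+1}\|^2)-t\,s_k^Tg_{k+1}}{g_{k+1}^Tg_k}=-\theta,$$
which is truncated to $0$. Substitution in (1) and (2) gives (3). □

**Algorithm CG($\theta$)**

- Step 1: Choose a start and set $k=0$.
- Step 2: Let $x_{k+1}$ minimize $f$ along $d_k$. Stop if $g_{k+1}=0$.
- Step 3: Compute $d_{k+1}$ from (1) and (3), increase $k$, and go to Step 2.

Thus CG(1) is both DY and CD, and CG(0) is HS. Constant weights $\lambda,\theta$ in (2) give CG($\lambda+\theta$), so every fixed convex combination is covered.

We measure speed and loss of conjugacy by
$$r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad R=\limsup_{k\to\infty}\|g_k\|^{1/k},\qquad \sigma_k=\frac{|d_{k+1}^TAd_k|}{\|d_{k+1}\|_A\|d_k\|_A},$$
where $\|d\|_A^2=d^TAd$, and $R=0$ for a finite run. The letter $C$ denotes constants independent of $k$.

For $0<\theta<1$ and $\kappa>1$, define $q=q(\theta,\kappa)\in(0,\theta)$ by
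$$\frac{(1+\theta)\,q}{\theta+q^2}=\frac{\kappa-1}{\kappa+1}. \tag{4}$$
The left side increases from $0$ to $1$ on $[0,\theta]$, so $q$ is well defined.

## 3. The dissipation property

### 3.1. Two variables

Let $J$ be the rotation through $\pi/2$. For a unit vector $u$ and a positive definite matrix $B$, put $h_B(u)=u^TBJu/u^TBu$. Identify $u$ with $-u$. On the cylinder of pairs $(u,Q)$, $Q\in\mathbb R$, define $T_B(u,Q)=(u',Q')$ by
$$Q'=\theta Q-h_B(u),\qquad u'=\frac{Ju+Q'u}{\sqrt{1+Q'^2}}.$$
To a run we attach
$$u_k=\frac{d_k}{\|d_k\|},\quad Q_k=\frac{(Ju_k)^Tg_k}{u_k^Tg_k},\quad \zeta_k=(u_k,Q_k),\quad A_k=\int_0^1\nabla^2f(x_k+ts_k)\,\mathrm dt.$$
Here $|Q_k|$ is the tangent of the angle between $d_k$ and $-g_k$.

**Lemma 3.1.** *We have $r_k=|Q_k-h_{A_k}(u_k)|/\sqrt{1+Q_k^2}$. If $r_k>0$, then $\zeta_{k+1}=T_{A_k}\zeta_k$.*

*Proof.* Write $u=u_k$, $h=h_{A_k}(u)$ and $\gamma=u^Tg_k$, so that $g_k=\gamma(u+Q_kJu)$. The vector $y_k$ is parallel to $A_ku$ and satisfies $u^Ty_k=-\gamma$. Hence
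$$y_k=-\gamma(u+hJu),\qquad g_{k+1}=\gamma(Q_k-h)Ju,$$
which gives $r_k$. If $r_k>0$, then $d_{k+1}=-\gamma(Q_k-h)(Ju+Q'u)$ for some $Q'$, and the definition of $Q_{k+1}$ shows that $Q'=Q_{k+1}$. The second identity in (3) now reads $h+Q'=\theta Q_k$. □

Put $T=T_A$, $a=u^TAu$ and $P=a(Q-h_A(u))=u^TA(Qu-Ju)$. Primes denote values at $T(u,Q)$. Since $Q'u'-Ju'=\sqrt{1+Q'^2}\,u$, we get
$$P'=(Ju+Q'u)^TAu=\theta aQ,\qquad Q'=P/a-\mu Q, \tag{5}$$
$$P'Q'=\theta PQ-\theta\mu aQ^2. \tag{6}$$

Let $K=\{PQ\le0\}$. Define the continuous function
$$\Phi=|P|^\theta|Q|\ \text{ on }K,\qquad \Phi=0\ \text{ off }K,$$
and the sets $S=\{P=Q=0\}$ and $Z=\{P=-\theta aQ\ne0,\ a'=a\}$.

**Lemma 3.2.** *Let $0<\theta<1$ and $\kappa>1$. Then $\Phi\circ T\ge\Phi$ everywhere, and $\Phi\circ T^2>\Phi$ on $K\setminus(S\cup Z)$. On $Z$, the function $\Phi$ equals a constant $\Phi^*>0$, and*
$$\frac{|P|}{a\sqrt{1+Q^2}}=\frac{\theta|Q|}{\sqrt{1+Q^2}}=q. \tag{7}$$

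*Proof.* By (6), $T(K)\subset K$. On $K$, (5) and the weighted arithmetic–geometric mean inequality give
$$\Phi'=(\theta a|Q|)^\theta\Big(\theta\,\frac{|P|}{\theta a}+\mu|Q|\Big)\ge(\theta a|Q|)^\theta\Big(\frac{|P|}{\theta a}\Big)^\theta|Q|^\mu=\Phi.$$
If $P=0\ne Q$, then $\Phi'>0$. If $Q=0\ne P$, then $P'=0\ne Q'$, so $\Phi\circ T^2>0$.

If $\Phi>0$, equality above means $P=-\theta aQ$, and then $(P',Q')=(-P,-Q)$. Equality at the next step also forces $a'=a$. This proves the strict inequality.

On $Z$, write $A=\begin{pmatrix}a&b\\ b&c\end{pmatrix}$ in the basis $(u,Ju)$. Then $b=(1+\theta)aQ$. Since $Q'=-Q$, the equation $a'=a$ gives $c=a+2Qb$. Therefore
$$L+\ell=2a\big(1+(1+\theta)Q^2\big),\qquad L-\ell=2(1+\theta)a|Q|\sqrt{1+Q^2}.$$
Dividing shows that $\theta|Q|/\sqrt{1+Q^2}$ solves (4), which proves (7). So $|Q|$, $a$ and $\Phi$ are constant on $Z$. □

The resulting dynamics resembles that of the dissipative billiard in an ellipse [2].

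### 3.2. Quadratics in $n$ variables

Let $f(x)=\frac12x^TAx$ and $n\ge2$. The *state* of an iterate is $(v,\tau)$, where $v=g/\|g\|$ and $\tau=(d+g)/\|g\|\perp v$. Let $m$ be the measure given by surface measure in $v$ and Lebesgue measure in $\tau\in v^\perp$. "Almost every start" refers to $m$.

Normalize $\|g\|=1$, and put
$$p=\tau-v,\quad \alpha=1/p^TAp,\quad g_+=v+\alpha Ap,\quad r=\|g_+\|,\quad E=\tau^TA(\tau-v).$$
Then $g_+^Tv=\alpha E$. If $r>0$, one step of CG($\theta$) is the map
$$\mathcal T_\theta(v,\tau)=(v_+,\eta\hat\tau),\qquad v_+=\frac{g_+}{r},\quad \hat\tau=rp,\quad \eta=\frac{\beta}{r^2}=1-\frac{\mu E}{\hat\tau^TA\hat\tau}. \tag{8}$$

With $G=G(z)=(A-zI)^{-1}$ and $\chi(z)=\det(A-zI)$, define
$$F_2(z)=(v^TGv)(\tau^TAG\tau)-z(v^TG\tau)^2,\qquad F(z)=F_2(z)+v^TG\tau.$$
Expansion in an eigenbasis shows that $\chi F_2$ and $\chi F$ are polynomials. As $z\to\infty$, we have $z^2F_2\to\tau^TA\tau$ and $z^2F\to E$. Let $\|F\|$ be the norm of the coefficient vector of $\chi F$. Then
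$$|E|\le\|F\|\le C(\|\tau\|+\|\tau\|^2),\qquad \|F_2\|\le C\|\tau\|^2. \tag{9}$$

The next lemma is a tool concerning the pure method, whose termination conditions were studied in [10]. The matrix identity in its proof, and the elliptic coordinates used later, adapt standard techniques for the Neumann system [9, 12].

**Lemma 3.3.**

*(a) If $r=0$, then $F\equiv0$. If $r>0$, then $\mathcal T_1$ preserves $F$, and hence $E$.*

*(b) For each $\varepsilon>0$ there is $\delta>0$ such that CG(1) has $R\le\varepsilon$ from every state with $\|F\|\le\delta$.*

*Proof.* (a) For an iterate $(g,d)$ with $N=\|g\|^2$, let
$$M=\begin{pmatrix}z\,g^TGg& z\,g^TGd-N/2\\ z\,g^TGd-N/2& d^TAGd\end{pmatrix}.$$
We use $AG=I+zG$, $g^Td=-N$ and $\alpha\, d^TAd=N$. Adding the first row and column to the second replaces $d$ by $d+g$ in this formula. Hence $\det M=N^2(zF-\frac14)$.

Adding $\alpha z$ times the second row and column of $M$ to the first replaces $g$ by $g_+$, with $N$ unchanged. If $g_+=0$, this gives $\det M=-N^2/4$, so $F\equiv0$. Otherwise, multiply the second row and column by $\beta=\|g_+\|^2/N$, and subtract the first from them. The result is the matrix of the next CG(1) iterate:
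$$M_+=BMB^T,\qquad B=\begin{pmatrix}1&\alpha z\\-1&\beta-\alpha z\end{pmatrix},\qquad\det B=\beta. \tag{10}$$
Taking determinants proves (a).

(b) We first show that $F\equiv0$ forces termination within $n$ steps. Suppose $g_0,\dots,g_n$ are all nonzero. Let $(m_1,m_2)$ be the first row of $M_0$, and put $e_\pm=(m_1,m_2\pm N_0/2)^T$. Since $\det M_0=-N_0^2/4$,
$$e_+e_-^T+e_-e_+^T=2m_1M_0.$$
Let $\gamma_\pm$ be the first entry of $B_{n-1}\cdots B_0e_\pm$. By (10), $\gamma_+\gamma_-=m_1(M_n)_{11}\to N_0N_n\ne0$ as $z\to\infty$. Also $e_+\to(-N_0,N_0)^T$, so $\gamma_+\sim\pm\alpha_0\cdots\alpha_{n-1}N_0z^n$. The polynomial $\chi\gamma_-$ is therefore a nonzero constant. But $\gamma_-(0)=m_1(0)=0$, a contradiction.

The set $\{\|F\|\le1\}$ is invariant. It is compact because $E\ge\ell\|\tau\|^2-L\|\tau\|$, so $r$ is bounded on it. At a state with $F\equiv0$, some $r_j$ with $j<n$ vanishes, and $r_j$ is continuous near that state. By compactness, the supremum of $\|g_n\|/\|g_0\|$ over $\{\|F\|\le\delta\}$ tends to $0$ with $\delta$, where $g_n=0$ after termination. Apply this to successive blocks of $n$ steps. □

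**Lemma 3.4.** *Let $0\le\theta<1$ and $r>0$. Let $\Pi=F_2(v_+,\hat\tau)/\hat\tau^TA\hat\tau$, so that $\|\Pi\|\le C_A$ for a constant depending only on $A$. One step of CG($\theta$) gives*
$$E_+=\theta\eta E,\qquad F_+=\eta(F-\mu E\,\Pi),\qquad\|\tau_+\|\le\theta\|\tau\|+1+\kappa. \tag{11}$$
*If $\theta>0$, then $\mathcal T_\theta$ is injective on $\{r>0,\ \eta\ne0\}$, with Jacobian $\theta|\eta|^{n-2}$ with respect to $m$.*

*Proof.* By Lemma 3.3(a), $F$ and $E$ may be evaluated at $(v_+,\hat\tau)$. Since $F_2$ is quadratic and $F-F_2$ is linear in $\tau$,
$$F_+=\eta\big(F+(\eta-1)F_2(v_+,\hat\tau)\big).$$
By (8), this is the second identity. Its leading term at infinity is the first. Moreover,
$$\tau_+=\theta\hat\tau+\mu\,\frac{v_+^TA\hat\tau}{\hat\tau^TA\hat\tau}\,\hat\tau. \tag{12}$$
The last term has norm at most $\mu\kappa$, and $\|\hat\tau\|\le\|p\|+\kappa\le\|\tau\|+1+\kappa$. This proves (11).

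The map $\mathcal T_1$ is injective, because $v=r(v_+-A\hat\tau/\hat\tau^TA\hat\tau)$ and $\|v\|=1$ determine $r$, $v$ and $p$. Using $p\perp g_+$, we compute
$$\hat\tau^T\mathrm dv_+=p^T\mathrm dg_+=\tau^T\mathrm dv+\tfrac12\,\mathrm d\log\alpha.$$
So $\mathcal T_1$ is symplectic and preserves $m$.

Finally, for fixed $v_+$, (12) acts on each line through the origin of $v_+^\perp$ as an affine map of slope $\theta$. This gives injectivity, and polar coordinates give the Jacobian. □

## 4. The convergence analysis

### 4.1. The exact rate in two variables

**Theorem 4.1.** *Assume H1, with $n=2$, $\kappa>1$ and $0<\theta<1$.*

*(i) Every infinite run of CG($\theta$) converges to $x^*$. Either $r_k\to q$ and $\sigma_k\to q$, or $r_k\to0$.*

*(ii) For each $\varepsilon>0$ there is a neighborhood of $x^*$ with the following property. From every standard start in it for which $g_0$ makes an angle at least $\varepsilon$ with both eigenlines of $A$, either $x_2=x^*$, or the run is infinite and $r_k\to q$.*

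*(iii) If $f$ is quadratic, then almost every start gives an infinite run with $r_k\to q$ and $\sigma_k\to q$.*

*Proof.* (i) The matrices $A_k$ are uniformly bounded and uniformly positive definite. So $|Q_{k+1}|\le\theta|Q_k|+C$, and the angles between $d_k$ and $-g_k$ stay away from $\pi/2$. Hence $f(x_k)-f(x_{k+1})\ge\|g_k\|^2/C$, and $x_k\to x^*$. With $\epsilon_k=\|A_k-A\|\to0$, Lemma 3.1 gives
$$\zeta_{k+1}=T\zeta_k+O(\epsilon_k),\qquad r_k=\frac{|P|}{a\sqrt{1+Q^2}}(\zeta_k)+O(\epsilon_k). \tag{13}$$
The set $\Omega$ of limit points of $(\zeta_k)$ is thus compact, and $T(\Omega)=\Omega$. By (6), $\max_\Omega PQ\le\theta\max_\Omega PQ$, so $\Omega\subset K$.

Put $\phi_k=\Phi(\zeta_k)$, so that $\phi_{k+1}\ge\phi_k-o(1)$. Suppose $(\phi_k)$ does not converge, and choose
$$\liminf\phi_k<c'<c<\limsup\phi_k,\qquad c\ne\Phi^*.$$
There are arbitrarily large $k<j$ with $\phi_k\ge c$, $\phi_j<c'$, and $\phi_i<c$ for $k<i\le j$. For large $k$ we have $\phi_{k+1}>c'$, so $j\ge k+2$. A limit point $\zeta$ of these $\zeta_k$ satisfies $\Phi(\zeta)\ge c\ge\Phi(T^2\zeta)$. Lemma 3.2 gives $c\in\{0,\Phi^*\}$, a contradiction.

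So $\Phi$ is constant on $\Omega$, and Lemma 3.2 gives $\Omega\subset S$ or $\Omega\subset Z$. In the first case $r_k\to0$ by (13). In the second, $r_k\to q$ by (7). By (5), the $A$-cosine between $u$ and $u'$ has modulus $\theta a|Q|/\sqrt{aa'(1+Q'^2)}$, which also equals $q$ on $Z$.

(ii) Here $Q_0=0$, and the possible $\zeta_0$ form a compact subset of $K\setminus(S\cup Z)$. Hence $\Phi(T^2\zeta_0)\ge2c$ for some $c\in(0,\Phi^*)$.

For $x_0$ near $x^*$, all $\epsilon_k$ are uniformly small, and $|Q_k|\le Q_{\max}$ with $Q_{\max}$ independent of $x_0$. On the compact set $\{\Phi\ge c,\ |Q|\le Q_{\max}\}$, Lemma 3.2 gives $\min\Phi\circ T^2>c$. In a small enough neighborhood, induction with (13) therefore yields $\phi_k\ge c$ for even $k\ge2$, and $\phi_k\ge c/2$ for odd $k\ge3$, as long as the run continues.

So $|P(\zeta_k)|$, and with it $r_k$, is bounded away from zero for all $k\ne1$. The run can stop only at $x_2$, and otherwise (i) gives $r_k\to q$.

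(iii) Now $\zeta_k=T^k\zeta_0$, and $T$ is a diffeomorphism of the cylinder. A finite run meets the curve $P=0$, so finite runs come from a null set.

The set $S$ is an orbit of period two, formed by the two eigenlines with $Q=0$. In the coordinates (angle of $u$, $Q$), the derivatives of $T$ at its points are
$$\begin{pmatrix}1+h&-\theta\\-h&\theta\end{pmatrix},\qquad h=\kappa-1\ \text{ and }\ h=\kappa^{-1}-1.$$
Their product has determinant $\theta^2$ and trace $1+\theta^2+\theta(\kappa+\kappa^{-1}-2)>1+\theta^2$. So $S$ is a hyperbolic saddle. By the stable manifold theorem, the orbits converging to it form a null set. □

The next result compares Theorem 4.1(ii) with the constituent methods.

**Corollary 4.2.** *Assume H1 and H2, with $n=2$ and $\kappa>1$. From standard starts near $x^*$, HS has $R=0$, and DY and CD have $R\le C\|x_0-x^*\|^{1/2}$. Hence, for $0<\theta<1$, CG($\theta$) has a larger $R$ than all three from every start in Theorem 4.1(ii) that is close enough to $x^*$ and has $x_2\ne x^*$.*

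*Proof.* For $\theta=0$, (13) holds with $\epsilon_k\to0$ as before, and $P'=0$ by (5). So $r_k\to0$.

Let $\theta=1$ and $I_k=(PQ)(\zeta_k)$, so that $I_0=0$. By H2 and the monotonicity of $f(x_k)$, we have $\epsilon_k\le C\|g_k\|$ and $\|g_k\|\le C\|g_0\|$. While $|I_k|\le1$, the number $Q_k$ is bounded, and (5), (6) and (13) give
$$|I_{k+1}-I_k|\le C\|g_k\|,\qquad r_kr_{k+1}\le C(|I_k|+\|g_0\|).$$
Choose $c_0\in(0,1)$ with $2Cc_0\le\frac12$, and let $\|g_0\|\le c_0$. If $|I_j|\le c_0$ for all $j\le k$, then $\|g_{j+2}\|\le\frac12\|g_j\|$ for these $j$. Summation gives $|I_{k+1}|\le C'\|g_0\|$, with $C'$ independent of $k$ and $x_0$. For small $\|g_0\|$ the induction closes, and $r_kr_{k+1}=O(\|g_0\|)$ uniformly in $k$. □

### 4.2. Slowdown in higher dimensions

**Theorem 4.3.** *Let $n\ge3$ and $0<\theta<1$, and let $A$ be positive definite with distinct eigenvalues. There is $c>0$ with the following property. For every $\varepsilon>0$ there are a strongly convex $f\in C^\infty(\mathbb R^n)$ with $\sup\|\nabla^2f-A\|\le\varepsilon$, and a nonempty open set of standard starts, from which:*

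- *DY, CD and HS all have $R\le\varepsilon$;*
- *CG($\theta$) does not terminate and has $r_k\ge c$ for all $k\ge n$.*

*Proof.* We first work with $\frac12x^TAx$. Take a standard start $\bar x_0$ with a nonzero component on every eigenvector. All the methods then coincide with linear CG and stop after exactly $n$ steps. Bars denote this run. Its states $\xi_0,\dots,\xi_{n-1}$ all have $F\equiv0$.

*Step 1: a perturbed last step.* Let $\xi_{n-1}=(v,\tau)$ and $p=\tau-v$, so that $v=-Ap/p^TAp$. In the basis of normalized gradients, $A$ is an unreduced tridiagonal matrix, whose eigenvectors have nonzero last entries. Thus $v$, and hence $p$, has a nonzero component on every eigenvector. So $A^{-1}p$, $p$ and $Ap$ are independent. Choose a unit vector $w$ orthogonal to $p$ and $A^{-1}p$, with $w^TAp\ne0$.

For $\delta>0$, let $\xi^\delta$ be the state of the gradient $g=v+\delta w$ with direction $\|g\|^2p$. Its next gradient is $\delta w$. As $\delta\to0$, we have $\xi^\delta\to\xi_{n-1}$, and by (12),
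$$\mathcal T_\theta\xi^\delta\to(w,\tau^*),\qquad\tau^*=\mu\,\frac{w^TAp}{p^TAp}\,p.$$
At this limit,
$$E=-\theta\mu\,\frac{(w^TAp)^2}{p^TAp}<0,\qquad F(0)=(w^TA^{-1}w)\|\tau^*\|^2=:2c_0>0.$$

*Step 2: a trapping region.* Take $\rho>\max\{\|\tau^*\|,(1+\kappa)/\mu\}$, and let
$$U=\{E<0,\ F(0)>c_0,\ \|\tau\|<\rho\}.$$
This open set contains $(w,\tau^*)$. On $U$ we have $r>0$ by Lemma 3.3(a), $\eta>1$ by (8), and $\Pi(0)\ge0$. So (11) gives $\mathcal T_\theta(U)\subset U$. Evaluating $F(0)$ at $(v_+,\hat\tau)$ gives
$$c_0<(\|\hat\tau\|^2+\|\hat\tau\|)/\ell,\qquad\text{where }\|\hat\tau\|\le r(1+\rho).$$
Hence $r\ge c$ on $U$, for some $c>0$ independent of $\varepsilon$.

*Step 3: comparison.* By Lemma 3.4, $\mathcal T_\theta$ is a local diffeomorphism at $\xi_1,\dots,\xi_{n-2}$, where $\eta=1$. Pulling back $\xi^\delta$, we find states $\xi$ arbitrarily near $\xi_1$ with $\mathcal T_\theta^{n-1}\xi\in U$.

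On a small neighborhood of $\xi_1$, Lemma 3.3(b) gives $R\le\varepsilon$ for CG(1). The map $\mathcal T_0$ sends this neighborhood to states near $\xi_2$ with $E=0$. From there CG(0) coincides with CG(1), so it too has $R\le\varepsilon$ if the neighborhood is small enough.

*Step 4: a standard start.* For such a state $\xi=(v_1,\tau_1)$, put
$$g_1=\|\bar g_1\|v_1,\quad x_1=A^{-1}g_1,\quad g_0=-\|\bar g_1\|\frac{\tau_1}{\|\tau_1\|^2},\quad x_0=x_1+\bar\alpha_0g_0.$$
These tend to their barred values as $\xi\to\xi_1$. Fix $b$ with $\|\bar x_1\|_A<b<\|\bar x_0\|_A$. Fix a smooth $\psi$, compactly supported in $\{\|x\|_A>b\}$ and equal to $1$ near $\bar x_0$. Set
$$f(x)=\tfrac12x^TAx+\psi(x)\,(g_0-Ax_0)^T(x-x_0).$$
Since $g_0-Ax_0\to0$, for $\xi$ near $\xi_1$ this function is strongly convex and satisfies the Hessian bound. Its gradients at $x_0$ and $x_1$ are $g_0$ and $g_1$, which are orthogonal.

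The standard start at $x_0$ therefore leads every method to $x_1$ with state $\xi$. All later iterates lie in $\{\|x\|_A<b\}$, where $f$ is the quadratic. The conditions used on $x_1$ and $\xi$ are open, so they persist for starting points near $x_0$. □

### 4.3. Recovery of conjugacy

By Theorem 4.1(iii), conjugacy is almost never recovered in the plane when $\kappa>1$. From four variables on, the opposite holds.

**Theorem 4.4.** *Let $f(x)=\frac12x^TAx$ with $A$ positive definite, and let $0<\theta<1$. Suppose that $n\ge4$, or that $A$ has a repeated eigenvalue. Then for almost every start, the run of CG($\theta$) is infinite and $\sigma_k=O(\theta^k)$.*

*Proof.* The sets $\{r=0\}$, $\{\eta=0\}$ and $\{E=0\}$ are null. By Lemma 3.4, so are their iterated preimages, and we discard them all. Put $D_k=\eta_0\cdots\eta_{k-1}$. By (11),
$$E_k=\theta^kD_kE_0,\qquad F_k=D_k\Big(F_0-\mu E_0\sum_{j<k}\theta^j\Pi_j\Big), \tag{14}$$
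where $F_k$ is the value of $F$ at the $k$th state.

By (3), $d_{k+1}^TAd_k=\theta E_k\|g_k\|^2$. Since $\|d_k\|\ge\|g_k\|$, we get $\sigma_k\le\theta|E_k|/(\ell r_k)$. The sequences $\tau_k$ and $\hat\tau_k$ are bounded, and $\|\hat\tau_k\|\le Cr_k$. It therefore suffices to prove
$$|D_k|=O(\|\hat\tau_k\|). \tag{15}$$

*Case 1: a repeated eigenvalue $\omega$.* Use an eigenbasis whose first two vectors belong to $\omega$, and let $W=v^{(1)}\tau^{(2)}-v^{(2)}\tau^{(1)}$. For $i=1,2$, a step multiplies the pair $(g^{(i)},d^{(i)})$ by the matrix $B$ of (10), with $z=\omega$ and $\beta=\eta r^2$. So $\mathcal T_\theta$ multiplies $W$ by $\eta$, and $\mathcal T_1$ preserves it. Thus $|D_kW_0|=|W_k|\le\|\hat\tau_k\|$. This gives (15) whenever $W_0\ne0$.

*Case 2: $n\ge4$ and eigenvalues $\omega_1<\dots<\omega_n$.* Let $Y$ be the limit of the bracket in (14). If $Y\ne0$, then $|D_k|=O(\|F_k\|)$. Applying (9) at $(v_{k+1},\hat\tau_k)$ gives (15).

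If $Y=0$, then (14) gives $\|F_k\|\le C_A|E_k|$ for all $k$. Let $X$ be the set of states whose run is infinite and satisfies
$$E_k\ne0,\qquad\|F_k\|\le C_A|E_k|,\qquad\|\tau_k\|\le\rho\qquad\text{for all }k.$$
It remains to show that $X$ is null for each $\rho$. Clearly $\mathcal T_\theta X\subset X$. For the measure $\mathrm d\nu=|E|^{2-n}\,\mathrm dm$, Lemma 3.4 gives
$$\nu(\mathcal T_\theta X)=\int_X\frac{\theta|\eta|^{n-2}}{|\theta\eta E|^{n-2}}\,\mathrm dm=\theta^{3-n}\nu(X). \tag{16}$$
Since $\theta^{3-n}>1$, we only need $\nu(X)<\infty$. We deduce this from
$$m\{\|F\|\le\delta\}\le C\delta^{\,n-3/2}. \tag{17}$$

To prove (17), consider $v$ with no zero coordinate in the eigenbasis. The function $v^TG(z)v$ has exactly one zero $z_j$ in each interval $(\omega_j,\omega_{j+1})$, and
$$(v^{(i)})^2=\frac{\prod_j(z_j-\omega_i)}{\prod_{l\ne i}(\omega_l-\omega_i)}.$$
So the $z_j$ are coordinates on each orthant of the sphere, and $\partial v/\partial z_j=-w_j/2$, where $w_j=G(z_j)v$. By the resolvent identity, the $w_j$ form an orthogonal basis of $v^\perp$. With $\pi_j=w_j^T\tau$, we obtain
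$$\mathrm dm=2^{1-n}\prod_{j=1}^{n-1}\mathrm dz_j\,\mathrm d\pi_j,\qquad F(z_j)=\pi_j-z_j\pi_j^2.$$

Let $\gamma=(2n-3)/(2n-2)\in[\frac12,1)$. For $z\in[\ell,L]$, the set $\{\pi:|\pi-z\pi^2|\le s\}$ has length at most $C\min\{s,\sqrt s\}\le Cs^\gamma$. If $\|F\|\le\delta$, then $|F(z_j)|\le C\delta/|\chi(z_j)|$. The zeros of $\chi$ are simple, so $|\chi|^{-\gamma}$ is integrable on $[\ell,L]$. Integration gives (17).

By (17), the part of $X$ where $\delta/2<|E|\le\delta$ has $\nu$-measure at most $C\delta^{1/2}$. As $E$ is bounded on $X$, summing over dyadic $\delta$ gives $\nu(X)<\infty$. □

## 5. The numerical illustrations

The table lists values of $q(\theta,\kappa)$ obtained from (4).

| | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| $\theta=1/4$ | 0.068 | 0.186 | 0.242 | 0.25 |
| $\theta=1/2$ | 0.114 | 0.333 | 0.473 | 0.50 |
| $\theta=3/4$ | 0.147 | 0.442 | 0.676 | 0.75 |

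**Example 5.1.** Take $\theta=1/4$ and $A=\begin{pmatrix}9&15\\15&49\end{pmatrix}$. Then $\kappa=27/2$ and $q=1/5$. From $g_0=(-3,-4)$ and $d_0=(25/3,0)$, the method gives
$$g_1=(0,1),\quad d_1=(4/3,-1),\quad g_2=g_0/25,\quad d_2=d_0/25.$$
This run lies in $Z$ and has $r_k=1/5$ for all $k$.

**Example 5.2.** Let $n=2$, $\kappa>1$ and $f=f_0+f_0^2$, where $f_0(x)=\frac12x^TAx$. The line minimizers of $f$ are those of $f_0$. From a standard start off the eigenlines, $d_1$ is parallel to the linear CG direction with its parameter multiplied by $(1+2f_0(x_1))/(1+2f_0(x_0))<1$. So $d_1$ is not conjugate to $d_0$, and $x_2\ne x^*$. For this function, the exceptional alternative in Theorem 4.1(ii) never occurs.

## 6. Conclusions

With exact line search and no restarts, the DY–CD–HS hybrid with any fixed $\theta\in(0,1)$ can be asymptotically slower than all its constituents, in every dimension $n\ge2$. For $C^2$ strongly convex functions of two variables with $\kappa>1$, its only possible linear factor is the number $q$ in (4).

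Along those planar runs, Lemma 3.1 gives $g_{k+1}^Tg_k/\|g_{k+1}\|^2\to-1/\theta$, so Powell's test would call for a restart. Our results therefore do not conflict with the experiments in [8]. They show that the restart guards against a slowdown created by the combination itself.

Theorem 4.4 leaves open the quadratics with $n=3$ and distinct eigenvalues. There the factor in (16) equals one, and our argument does not decide whether conjugacy is almost always recovered. Inexact line searches are also not covered.
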